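\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{\LARGE \bf
A Short Convergence Proof for an Off-Policy Reinforcement Learning Algorithm for the Continuous-Time LQR Problem
}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}

This paper gives a short, self-contained proof of the main theorem of Lopez and M\"uller on off-policy reinforcement learning for the continuous-time LQR problem. The assumptions are theirs: a controllable system, an observable cost, a stabilizing initial gain, and exact data from a piecewise constant, persistently exciting input with a non-pathological period. We first obtain the rank condition on the data by showing that any linear relation among the data also holds for every step response. The matrix equation of the algorithm is then read as one identity along trajectories. Integrating this identity under the updated policy gives stability and monotonicity. Integrating it under the optimal policy gives convergence and the quadratic rate together, with explicit constants. The proof uses neither Willems' lemma, nor controllability of the sampled system, nor Kleinman's theorem.

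\end{abstract}

\section{INTRODUCTION}

Reinforcement learning (RL) methods for the linear quadratic regulator (LQR) compute an optimal feedback gain from measured trajectories. An \emph{off-policy} method, such as that of \cite{JiJi:12}, does so from a single experiment. Lopez and M\"uller \cite{LoMu:23} designed a continuous-time method of this kind in which each iteration solves one Sylvester-transpose equation. Their main result \cite[Theorem~1]{LoMu:23} concerns a controllable system of order $n$ with an observable cost and a stabilizing initial gain. The input is piecewise constant, has a non-pathological period, and is persistently exciting (PE) of order $n+1$. The theorem states that every iteration has a unique solution, that all gains are stabilizing, that the cost matrices decrease, and that the gains converge quadratically to the optimal one.

One half of the proof in \cite{LoMu:23} is a rank condition on integrated input-state data, which is reached through a chain of results. Non-pathological sampling preserves controllability \cite[Theorem~3.2.1]{ChFr:95}. Hence Willems' lemma \cite{Willems:05} applies to the sampled system, as shown in \cite{LoMu:22}. A block matrix is then proved to be nonsingular in order to pass from samples to integrals. The recent paper \cite{GiThHo:26} quotes this rank condition from \cite{LoMu:23}, and the extension to other filters in \cite{WaBaWa:25} also passes through the sampled system.

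The other half is a reduction to Kleinman's theorem \cite{Kleinman:68}. The classical proof of that theorem (see also \cite{LaRo:95}) first establishes stability and monotonicity. It then identifies the limit through the Riccati equation. Finally, it obtains the rate from a bound on the closed loops that is uniform over the iterations. A later treatment \cite{BuMeMe:20} studies the cost as a function of the gain, and develops its coercivity and the compactness of its sublevel sets.

Our contribution is a direct proof of the whole theorem, under the same assumptions, in which both halves are shorter. For the rank condition, we transfer a linear relation from the data to the step response, where it contradicts controllability of the continuous-time system itself. This one argument replaces the three links of the chain above. For the convergence, we compare each iterate with the optimum along the \emph{optimal} trajectory. That trajectory does not depend on the iteration, so there is no limit to identify and no uniform bound to prove.

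Several ingredients are known. The Cayley--Hamilton theorem is a standard tool in state-space proofs of Willems' lemma \cite{vanWaarde:20,Berberich:22}, and it is used to eliminate the state of a sampled system in \cite{UlKiSc:26}. The separation of the matrix equation into symmetric and skew-symmetric parts comes from \cite{LoMu:23}. The trajectory identity is the off-policy Bellman equation of \cite{JiJi:12} with the square completed. It appears in this form in \cite[Eq.~(18)]{Reis:26}, where it also yields monotonicity. The comparison along the optimal trajectory is the gradient dominance estimate of \cite{Fazel:18} and \cite[Lemma~3.5]{BuMeMe:20}. What we add is the step-response argument, and an arrangement of the known ingredients in which all claims about the iterates follow from two integrations. Nothing is quoted without proof from any of these papers.

Section~\ref{secprel} fixes the setting and recalls the algorithm. The proof occupies Section~\ref{secmain}. Section~\ref{secprac} compares it with the existing one and discusses the stopping rule, Section~\ref{secex} tests the constants on an example, and Section~\ref{secconc} gives conclusions.

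\section{PRELIMINARIES}
\label{secprel}

This section collects the definitions of \cite{LoMu:23} and the textbook facts that we use. The symbol $\|\cdot\|$ denotes the Euclidean norm and the matrix norm it induces.

\subsection{Matrix definitions for continuous-time data}

We study the system
\begin{equation}
	\dot x(t) = Ax(t) + Bu(t),
	\label{linsys}
\end{equation}
with $x \in \mathbb{R}^n$, $u \in \mathbb{R}^m$ and $(A,B)$ controllable. A gain $K$ is \emph{stabilizing} if $A-BK$ is Hurwitz.

Let $T>0$, and let a trajectory be recorded without noise on $[0,NT]$, from any initial state. The data matrices $X$, $U$ and $\tilde X$ have the columns
\begin{equation}
	\begin{gathered}
	X_k = \int_{kT}^{(k+1)T} x\, dt, \qquad U_k = \int_{kT}^{(k+1)T} u\, dt, \\
	\tilde X_k = x((k+1)T) - x(kT),
	\end{gathered}
	\label{xmats}
\end{equation}
for $k = 0,\ldots,N-1$. Integration of (\ref{linsys}) gives
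\begin{equation}
	\tilde X = AX + BU.
	\label{xtilde}
\end{equation}

\subsection{Persistence of excitation}
\label{secpe}

\begin{defn}[\cite{LoMu:23,LoMu:22}]
	\label{defpe}
	Let $T>0$ be non-pathological, in the sense that
	\begin{equation}
		T \, \mathrm{Im}(\lambda - \lambda') \notin 2\pi\mathbb{Z} \setminus \{0\}
		\label{assut}
	\end{equation}
	for all eigenvalues $\lambda,\lambda'$ of $A$. An input is \emph{piecewise constant persistently exciting} (PCPE) of order $n+1$ if $u(t) = \mu_k$ on $[kT,(k+1)T)$ for $k=0,\ldots,N-1$, and
	\begin{equation*}
		H_{n+1}(\mu) := \begin{bmatrix}
			\mu_0 & \mu_1 & \cdots & \mu_{N-n-1} \\
			\vdots & \vdots & & \vdots \\
			\mu_n & \mu_{n+1} & \cdots & \mu_{N-1}
		\end{bmatrix}
	\end{equation*}
	has full row rank.
\end{defn}

Let $\Lambda$ be the set formed by $0$ and the eigenvalues of $A$. The numbers $e^{\lambda T}$, $\lambda \in \Lambda$, are pairwise distinct. For two different eigenvalues this is immediate from (\ref{assut}). If an eigenvalue $\lambda \neq 0$ had $e^{\lambda T}=1$, then the pair $\lambda,\bar\lambda$ would violate (\ref{assut}).

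Recall that the sequences $(k^r z^k)_{k \geq 0}$, indexed by the integers $r \geq 0$ and the complex numbers $z \neq 0$, are linearly independent \cite[Ch.~2]{Elaydi:05}. Therefore, a function
\begin{equation}
	y(t) = \sum_{\lambda \in \Lambda} q_\lambda(t) e^{\lambda t}, \qquad q_\lambda \text{ polynomials},
	\label{exppol}
\end{equation}
that vanishes at $t = 0,T,2T,\ldots$ is identically zero. This is our only use of (\ref{assut}).

\subsection{The LQR problem}
\label{seclqr}

Let $Q \succeq 0$ and $R \succ 0$, with $(A,Q^{1/2})$ observable. Write $|u|_R^2 := u^\top R u$ and $\ell(x,u) := x^\top Qx + |u|_R^2$. The cost of a trajectory is $\int_0^\infty \ell(x,u)\,dt$. The standard LQR theorem \cite{AnMo:90} defines the matrices that the algorithm is meant to find: the least cost from $x(0)=x_0$ is $x_0^\top P^* x_0$, where $P^*$ is the positive definite solution of
\begin{equation*}
	A^\top P^* + P^* A - P^* B R^{-1} B^\top P^* + Q = 0,
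\end{equation*}
and it is attained by $u=-K^*x$ with the stabilizing gain $K^* = R^{-1}B^\top P^*$.

For any stabilizing $K$, the Lyapunov equation
\begin{equation}
	(A-BK)^\top P + P(A-BK) + Q + K^\top R K = 0
	\label{lyap}
\end{equation}
has exactly one solution $P$, which we call the \emph{cost matrix} of $K$. It is symmetric, and $x_0^\top P x_0$ is the cost of the feedback $u=-Kx$ from $x_0$. In particular, $P \succeq P^* \succ 0$.

\subsection{The data-based algorithm}

Let $\eta$ be a set of $n+m$ column indices, and let $X_\eta$, $U_\eta$ and $\tilde X_\eta$ consist of the corresponding columns of the data matrices. Given a gain $K_i$, set
\begin{equation*}
	Y_i^\pm := \begin{bmatrix} \tilde X_\eta \pm X_\eta \\ -R(K_i X_\eta + U_\eta) \end{bmatrix}
\end{equation*}
and $Q_i := X_\eta^\top (Q + K_i^\top R K_i) X_\eta$. Iteration $i$ solves
\begin{equation}
	(Y_i^-)^\top \Theta_{i+1} X_\eta + X_\eta^\top \Theta_{i+1}^\top Y_i^+ + Q_i = 0
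	\label{dbmat}
\end{equation}
for $\Theta_{i+1} \in \mathbb{R}^{(n+m)\times n}$. The first $n$ rows of this matrix are denoted by $\Theta_{i+1}^1$ and the last $m$ rows by $\Theta_{i+1}^2$. No symmetry is imposed on $\Theta_{i+1}^1$. Algorithm~1 restates \cite[Algorithm~2]{LoMu:23}. Statements about convergence refer to the infinite sequence obtained by ignoring the stopping test.

\begin{figure}[h]
	\hrule \vspace{2pt}
	{\bf Algorithm 1: The data-based RL algorithm of \cite{LoMu:23}}
	\vspace{2pt} \hrule
	{\small
	\begin{algorithmic}[1]
		\State Record a trajectory of (\ref{linsys}) on $[0,NT]$ under a PCPE input of order $n+1$, where $N \geq (n+1)m+n$, and form (\ref{xmats}).
		\State Choose $\eta$ so that $Z_\eta := [X_\eta^\top \;\; U_\eta^\top]^\top$ is nonsingular.
		\State Choose a stabilizing gain $K_0$ and set $i=0$.
		\State Solve (\ref{dbmat}) and set $K_{i+1} = \Theta_{i+1}^2$.
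		\State Stop if $\|K_{i+1}-K_i\| \leq \varepsilon$, for a given tolerance $\varepsilon>0$. Otherwise increase $i$ by one and return to Step 4.
	\end{algorithmic}
	}
	\hrule
\end{figure}

\section{A DIRECT ANALYSIS OF THE DATA-BASED ALGORITHM}
\label{secmain}

We prove one lemma about the data and one about a single iteration, and then deduce the theorem.

\subsection{The rank condition from the step response}

The first lemma shows that Step 2 of Algorithm 1 can always be carried out.

\begin{lem}
	\label{lemrank}
	If $(A,B)$ is controllable and the input is PCPE of order $n+1$, then $[X^\top \;\; U^\top]^\top$ has rank $n+m$.
\end{lem}
\begin{proof}
	Suppose that $a^\top X + b^\top U = 0$. For \emph{any} trajectory of (\ref{linsys}) whose input is constant on each interval $[kT,(k+1)T)$, define
	\begin{equation*}
		w_k := \int_{kT}^{(k+1)T} (a^\top x + b^\top u)\, dt.
	\end{equation*}
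	Let $p(s) = \sum_{j=0}^n p_j s^j$, with $p_n=1$, be the characteristic polynomial of $e^{AT}$. The sum $\sum_j p_j w_{k+j}$ is a linear function of the state $x(kT)$ and the inputs $u(kT),\ldots,u((k+n)T)$, and by time invariance this function does not depend on $k$. The state contributes
	\begin{equation*}
		a^\top \Big( \int_0^T e^{At} dt \Big)\, p(e^{AT})\, x(kT),
	\end{equation*}
	which is zero by the Cayley--Hamilton theorem. Hence there is a vector $c$, the same for all such trajectories and all $k$, with
	\begin{equation}
		\sum_{j=0}^n p_j w_{k+j} = c^\top \begin{bmatrix} u(kT) \\ \vdots \\ u((k+n)T) \end{bmatrix}.
		\label{rec}
	\end{equation}
	On the recorded trajectory, $w_0 = \cdots = w_{N-1} = 0$. Thus $c^\top H_{n+1}(\mu) = 0$, and so $c=0$.

	Now take a step response: $x=0$ and $u=0$ for $t<0$, and $u = v$ for $t \geq 0$, where $v \in \mathbb{R}^m$ is arbitrary. Here $w_k=0$ for $k<0$, so the recursion (\ref{rec}) with $c=0$ gives $w_k = 0$ for all $k$. This means that
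	\begin{equation*}
		y(t) := \int_0^t \Big( a^\top \int_0^\tau e^{As} B v \, ds + b^\top v \Big) d\tau
	\end{equation*}
	vanishes at $t=0,T,2T,\ldots$ The functions (\ref{exppol}) include the constants and the entries of $e^{At}$, and they are closed under integration. So $y$ is one of them, and $y \equiv 0$. Its derivatives at $t=0$ give
	\begin{equation*}
		b^\top v = 0, \qquad a^\top A^j B v = 0 \quad (j \geq 0).
	\end{equation*}
	Since $v$ is arbitrary and $(A,B)$ is controllable, $b=0$ and $a=0$.
\end{proof}

\subsection{The matrix equation as a trajectory identity}

The second lemma solves (\ref{dbmat}) and rewrites it in a form that can be integrated.

\begin{lem}
	\label{lemid}
	Let $Z_\eta$ be nonsingular, and let $K_i$ be stabilizing with cost matrix $P_i$. Then (\ref{dbmat}) has exactly one solution, namely
	\begin{equation}
		\Theta_{i+1}^1 = P_i, \qquad \Theta_{i+1}^2 = K_{i+1} = R^{-1}B^\top P_i.
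		\label{sol}
	\end{equation}
	With $D_i := K_{i+1}-K_i$, every trajectory of (\ref{linsys}) with a continuous input satisfies
	\begin{equation}
		\frac{d}{dt}\big(x^\top P_i x\big) + \ell(x,u) = |u+K_{i+1}x|_R^2 - |D_i x|_R^2.
		\label{key}
	\end{equation}
\end{lem}
\begin{proof}
	Let $P$ and $L$ be the upper and lower blocks of an arbitrary matrix $\Theta_{i+1}$, and put
	\begin{equation*}
		M := \tilde X_\eta^\top P X_\eta - (K_iX_\eta + U_\eta)^\top R L X_\eta.
	\end{equation*}
	The left-hand side of (\ref{dbmat}) equals
	\begin{equation*}
		(M + M^\top + Q_i) + X_\eta^\top (P^\top - P) X_\eta .
	\end{equation*}
	The first term is symmetric and the second is skew-symmetric, so (\ref{dbmat}) holds if and only if both vanish. Since $X_\eta$ has full row rank, the second vanishes if and only if $P=P^\top$.

	The first term vanishes if and only if its quadratic form does. As $g$ ranges over $\mathbb{R}^{n+m}$, the pair $(x,u) = (X_\eta g, U_\eta g)$ takes every value, and $\tilde X_\eta g = Ax+Bu$ by (\ref{xtilde}). The condition is therefore that, for all $x$ and $u$,
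	\begin{multline}
		2(Ax+Bu)^\top P x + x^\top Q x + |K_i x|_R^2 \\
		= 2(u+K_ix)^\top R L x.
		\label{bell}
	\end{multline}
	Both sides are affine in $u$. They coincide if and only if they agree at $u=-K_ix$ and have the same coefficient of $u$. For symmetric $P$, the first requirement is (\ref{lyap}) with $K=K_i$, and the second is $B^\top P = RL$. This proves that (\ref{sol}) is the unique solution. Adding $|u|_R^2 - |K_ix|_R^2$ to both sides of (\ref{bell}) gives (\ref{key}).
\end{proof}

\subsection{Stability and quadratic convergence}

We now prove \cite[Theorem~1]{LoMu:23}. The rate is expressed through the constants
\begin{equation*}
	\beta := \|R^{-1}B^\top\|, \qquad \kappa := \|R\| \int_0^\infty \|e^{(A-BK^*)t}\|^2 dt,
\end{equation*}
which depend neither on the data nor on $K_0$.

\begin{thm}
	\label{thmain}
	Let $(A,B)$ be controllable, $Q \succeq 0$, $R \succ 0$, and $(A,Q^{1/2})$ observable. Run Algorithm 1 with a PCPE input of order $n+1$ as in Definition~\ref{defpe} and a stabilizing $K_0$. Then a set $\eta$ as in Step 2 exists, and for every such set and every $i \geq 0$:
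	($i$)~equation (\ref{dbmat}) has a unique solution $\Theta_{i+1}$;
	($ii$)~$K_{i+1}$ is stabilizing;
	($iii$)~$\Theta_{i+1}^1 \succeq P^*$, and $\Theta_i^1 \succeq \Theta_{i+1}^1$ whenever $\Theta_i$ is defined, that is, for $i \geq 1$.

	Furthermore, $K_i \to K^*$ and $\Theta_i^1 \to P^*$, and the convergence is quadratic:
	\begin{align}
		\|\Theta_{i+1}^1 - P^*\| &\leq \kappa\beta^2 \, \|\Theta_i^1 - P^*\|^2, \label{ratep} \\
		\|K_{i+1} - K^*\| &\leq 4\kappa\beta \, \|K_i - K^*\|^2, \label{ratek}
	\end{align}
	where (\ref{ratep}) holds for all $i \geq 1$ and (\ref{ratek}) for all large $i$.
\end{thm}
\begin{proof}
	The set $\eta$ exists by Lemma~\ref{lemrank}. We integrate (\ref{key}) under two feedback laws.

	\emph{The updated policy.} Suppose that $K_i$ is stabilizing. Lemma~\ref{lemid} gives ($i$) and $\Theta_{i+1}^1 = P_i \succeq P^*$. Take $u=-K_{i+1}x$ and $x(0)=x_0$. Integrate (\ref{key}) over $[0,t]$, discard the term $x(t)^\top P_i x(t) \geq 0$, and let $t \to \infty$. This gives
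	\begin{equation}
		\int_0^\infty \big( \ell(x,u) + |D_i x|_R^2 \big)\, dt \leq x_0^\top P_i x_0 .
		\label{first}
	\end{equation}
	In particular, $D_ix$ is square integrable. The equation
	\begin{equation*}
		\dot x = (A-BK_i)x - B D_i x
	\end{equation*}
	thus describes a Hurwitz system driven by a square integrable signal, so $x$ is square integrable too. As this holds for every $x_0$, the gain $K_{i+1}$ is stabilizing. The integral of $\ell$ in (\ref{first}) is then $x_0^\top P_{i+1}x_0$, whence $P_{i+1} \preceq P_i$. Induction on $i$ proves ($i$)--($iii$).

	\emph{The optimal policy.} Take $u=-K^*x$ and $x(0)=x_0$. Then $x(t) = e^{(A-BK^*)t}x_0 \to 0$, and the integral of $\ell$ is $x_0^\top P^* x_0$. Integrating (\ref{key}) over $[0,\infty)$ and discarding $|u+K_{i+1}x|_R^2 \geq 0$, we obtain
	\begin{equation*}
		x_0^\top (P_i - P^*) x_0 \leq \int_0^\infty |D_ix|_R^2\, dt \leq \kappa \|D_i\|^2 \|x_0\|^2 .
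	\end{equation*}
	Since $P_i \succeq P^*$ and $K_{i+1}-K^* = R^{-1}B^\top(P_i-P^*)$,
	\begin{equation}
		\begin{aligned}
		\|P_i - P^*\| &\leq \kappa \|D_i\|^2, \\
		\|K_{i+1}-K^*\| &\leq \kappa\beta \|D_i\|^2 .
		\end{aligned}
		\label{second}
	\end{equation}

	The remaining claims follow from (\ref{second}). The sequence $P_i$ is nonincreasing and bounded below, so it converges. Hence $D_i = R^{-1}B^\top(P_i-P_{i-1}) \to 0$, and (\ref{second}) gives $P_i \to P^*$ and $K_i \to K^*$. Next, $0 \preceq P_{i-1}-P_i \preceq P_{i-1}-P^*$ implies $\|D_i\| \leq \beta\|P_{i-1}-P^*\|$, and (\ref{second}) gives (\ref{ratep}). Finally, as soon as $\kappa\beta\|D_i\| \leq 1/2$,
	\begin{align*}
		\|D_i\| &\leq \|K_i - K^*\| + \|K_{i+1}-K^*\| \\
		&\leq \|K_i-K^*\| + \tfrac12 \|D_i\|.
	\end{align*}
	Thus $\|D_i\| \leq 2\|K_i-K^*\|$, and (\ref{second}) gives (\ref{ratek}).
\end{proof}

\begin{rem}
	Inequality (\ref{ratek}) holds for all $i \geq 0$ if $4\kappa\beta$ is replaced by a constant that depends on $K_0$. Indeed, only finitely many indices were excluded, and $K_i = K^*$ implies $K_{i+1}=K^*$ by (\ref{sol}).
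\end{rem}

\begin{rem}
	The proof of Lemma~\ref{lemid} only needs $Z_\eta$ to have full row rank. It therefore also covers the variant mentioned in \cite{LoMu:23} in which all $N$ columns are kept.
\end{rem}

\section{PRACTICAL CONSIDERATIONS}
\label{secprac}

\subsection{Comparison with the existing proof}

Table~\ref{tab1} lists the steps of the proof in \cite{LoMu:23}, with the results cited there unfolded, next to their replacements. Lemma~\ref{lemrank} is a single Cayley--Hamilton argument, of the kind that Willems' lemma alone requires. It never forms the sampled input matrix, and it does not need $\int_0^T e^{At}dt$ to be invertible. Equation (\ref{sol}) shows that the iterates are Kleinman's, as found in \cite{LoMu:23}, but all their properties are derived here from (\ref{key}).

Beyond elementary linear algebra and linear system theory, the proof relies only on the facts stated in Sections~\ref{secpe} and~\ref{seclqr}. These are the independence of the sequences $k^rz^k$, the Lyapunov equation of a stabilizing gain, and the LQR theorem that defines $P^*$ and $K^*$. None of them concerns excitation or the iteration.

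\begin{table}[t]
	\centering
	\begin{tabular}{|p{4.4cm}|p{3.1cm}|}
		\hline
		Proof in \cite{LoMu:23}, with its citations & This paper \\
		\hline
		Controllability after sampling; Willems' lemma; nonsingular map from samples to integrals & Recursion (\ref{rec}) on the data and on a step response \\
		\hline
		Two model-based matrix equations; equivalence with (\ref{dbmat}) & Symmetric and skew-symmetric parts of (\ref{dbmat}) \\
		\hline
		Kleinman's theorem: stability and monotonicity & (\ref{key}) with $u=-K_{i+1}x$ \\
		\hline
		Kleinman's theorem: the limit solves the Riccati equation; it equals $P^*$; uniform bound on the closed loops; rate & (\ref{key}) with $u=-K^*x$ \\
		\hline
	\end{tabular}
	\vspace{4pt}
	\caption{The steps of the two proofs.}
	\label{tab1}
\end{table}

\subsection{The stopping rule}

The quantity tested in Step 5 of Algorithm 1 is $\|D_i\|$. Under the assumptions of Theorem~\ref{thmain}, $D_i \to 0$, so the algorithm stops for every $\varepsilon>0$. By (\ref{second}), its output satisfies
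\begin{equation*}
	\|\Theta_{i+1}^1 - P^*\| \leq \kappa\varepsilon^2, \qquad \|K_{i+1}-K^*\| \leq \kappa\beta\varepsilon^2 .
\end{equation*}
The final error is thus of second order in the tolerance. The constants in these bounds depend on the unknown model.

\section{AN EXAMPLE}
\label{secex}

Take $n=m=1$, $A=0$ and $B=Q=R=1$. Then $P^*=K^*=1$, $\beta=1$ and $\kappa=1/2$. With $T=1$ and $N=3$, the values $\mu = (0,1,0)$ define a PCPE input of order $2$. From $x(0)=0$ it produces
\begin{equation*}
	X = \begin{bmatrix} 0 & \tfrac12 & 1 \end{bmatrix}, \qquad U = \tilde X = \begin{bmatrix} 0 & 1 & 0 \end{bmatrix},
\end{equation*}
and the last two columns give a nonsingular $Z_\eta$. For $K_i>0$, the solution of (\ref{dbmat}) is $P_i = K_{i+1} = (1+K_i^2)/(2K_i)$. Consequently,
\begin{equation*}
	P_i - 1 = \frac{(P_{i-1}-1)^2}{2P_{i-1}}, \qquad i \geq 1.
\end{equation*}
If $K_0 \neq 1$, the errors never vanish, and the factor $1/(2P_{i-1})$ tends to $1/2 = \kappa\beta^2$. For this system, neither the exponent nor the constant in (\ref{ratep}) can be improved.

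\section{CONCLUSIONS}
\label{secconc}

We have proved the main theorem of \cite{LoMu:23} under its original assumptions, without appealing to Willems' lemma or to Kleinman's theorem. The rank condition follows by applying one recursion to the data and to a step response. Stability, monotonicity and quadratic convergence follow by integrating one identity under the updated policy and under the optimal policy. The argument also supplies explicit constants for the rate and an error bound for the stopping rule.

\begin{thebibliography}{99}

\bibitem{JiJi:12}
Y. Jiang and Z.-P. Jiang, ``Computational adaptive optimal control for continuous-time linear systems with completely unknown dynamics,'' \emph{Automatica}, vol.~48, no.~10, pp.~2699--2704, 2012.

\bibitem{LoMu:23}
V. G. Lopez and M. A. M\"uller, ``An efficient off-policy reinforcement learning algorithm for the continuous-time LQR problem,'' arXiv preprint, March 2023.

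\bibitem{ChFr:95}
T. Chen and B. A. Francis, \emph{Optimal Sampled-Data Control Systems}. Springer, 1995.

\bibitem{Willems:05}
J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, ``A note on persistency of excitation,'' \emph{Systems \& Control Letters}, vol.~54, no.~4, pp.~325--329, 2005.

\bibitem{LoMu:22}
V. G. Lopez and M. A. M\"uller, ``On a continuous-time version of Willems' lemma,'' in \emph{Proc. 61st IEEE Conference on Decision and Control}, 2022.

\bibitem{GiThHo:26}
A. Gie{\ss}ler, F. Th\"ommes, and S. Hohmann, ``Data-driven continuous-time LQR: Linking reinforcement learning and behavioral system theory,'' arXiv:2604.27922, 2026.

\bibitem{WaBaWa:25}
J. Wang, S. Baldi, and H. J. van Waarde, ``Online experiment design for continuous-time systems using generalized filtering,'' arXiv:2511.09386, 2025.

\bibitem{Kleinman:68}
D. L. Kleinman, ``On an iterative technique for Riccati equation computations,'' \emph{IEEE Transactions on Automatic Control}, vol.~13, no.~1, pp.~114--115, 1968.

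\bibitem{LaRo:95}
P. Lancaster and L. Rodman, \emph{Algebraic Riccati Equations}. Oxford University Press, 1995.

\bibitem{BuMeMe:20}
J. Bu, A. Mesbahi, and M. Mesbahi, ``Policy gradient-based algorithms for continuous-time linear quadratic control,'' arXiv:2006.09178, 2020.

\bibitem{vanWaarde:20}
H. J. van Waarde, C. De Persis, M. K. Camlibel, and P. Tesi, ``Willems' fundamental lemma for state-space systems and its extension to multiple datasets,'' arXiv:2002.01023, 2020.

\bibitem{Berberich:22}
J. Berberich, A. Iannelli, A. Padoan, J. Coulson, F. D\"orfler, and F. Allg\"ower, ``A quantitative and constructive proof of Willems' fundamental lemma and its implications,'' arXiv:2208.00905, 2022.

\bibitem{UlKiSc:26}
A. Ulusarslan, N. Kilbertus, and N. Schneider, ``Limits of learning linear dynamics from experiments,'' arXiv:2605.12010, 2026.

\bibitem{Reis:26}
T. Reis, ``A Newton--Kleinman iteration for infinite-dimensional linear-quadratic optimal control,'' arXiv:2610.03242, 2026.

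\bibitem{Fazel:18}
M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, ``Global convergence of policy gradient methods for the linear quadratic regulator,'' in \emph{Proc. 35th International Conference on Machine Learning}, 2018.

\bibitem{Elaydi:05}
S. Elaydi, \emph{An Introduction to Difference Equations}, 3rd ed. Springer, 2005.

\bibitem{AnMo:90}
B. D. O. Anderson and J. B. Moore, \emph{Optimal Control: Linear Quadratic Methods}. Prentice Hall, 1990.

\end{thebibliography}

\end{document}
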